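# AN ELEMENTARY CONVERGENCE PROOF FOR THE HOMOTOPY PATH OF A STRICTLY FEASIBLE $P(\tau,\alpha,\beta)$ HORIZONTAL LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Jiang showed that, from almost every positive starting point, their homotopy path leads to a solution of the horizontal linear complementarity problem, provided that the problem is strictly feasible and $(M,N)$ is a $P(\tau,\alpha,\beta)$ pair with $N$ invertible. We give a short proof under the same assumptions. It applies to every positive starting point and shows that the whole path converges to one solution. Beyond compactness and connectedness, the only tool from analysis is the implicit function theorem. Convergence follows from a sign comparison between two points of the path.

**Mathematical subject classification:** Primary: 90C33; Secondary: 90C51.

**Key words:** horizontal linear complementarity problem; $P(\tau,\alpha,\beta)$ pair; homotopy path; convergence.

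## 1. Introduction

Given real $n\times n$ matrices $M,N$ and a vector $q\in R^n$, the horizontal linear complementarity problem (HLCP) asks for $x,y\in R^n$ with
$$Mx-Ny+q=0,\qquad x\ge0,\quad y\ge0,\qquad x^Ty=0.$$

Wang and Jiang [1, Theorem 3.5] treated strictly feasible problems in which $(M,N)$ is a $P(\tau,\alpha,\beta)$ pair and $N$ is invertible. They proved that, for almost every positive starting point, the homotopy (2) below has a smooth bounded zero curve whose limit points at $\mu=0$ solve the HLCP. They used the parameterized Sard theorem, the classification of one-dimensional manifolds and an asymptotic study of unbounded sequences. Their proof does not address whether the limit point is unique.

After a change of variables, this curve is an infeasible interior-point path, so older work also applies to it. Kojima, Megiddo and Noma [2] constructed such paths for $P_0$ functions, and Kojima, Megiddo, Noma and Yoshise [3] developed the theory for $P_*$ matrices. In this approach existence and boundedness are elementary, and the hard step is convergence to a single point. We know of two ways to take that step. One quotes the structure theory of real algebraic or semialgebraic sets, as in [3] and, recently for semidefinite optimization, in [4]. The other, due to Stoer and Wechs [5], partitions the indices according to the solution set, finds the order of magnitude of each variable and analyzes a rescaled system at the endpoint. It also yields analyticity properties there, which we do not consider.

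The aim of this paper is to prove the theorem of [1], including convergence of the whole path, without differential topology, algebraic geometry, index partitions or rates of decay. The simplification over the interior-point proofs lies in Lemma 3.3, where one identity shows that any two limit points coincide. We are not aware of an earlier use of this argument.

The other ingredients are known, and we prove them in full. Lemmas 3.1 and 3.2 and the continuation step follow the classical scheme of [2, 3]. Lemma 2.3 is the easy direction of a characterization of $P_*$ matrices by E.-Nagy and Végh [6, Theorem 1.4]. The cross complementarity of two solutions goes back, for sufficient matrices, to Cottle, Pang and Venkateswaran [7]. Comparing a point of the path with a solution and dividing by the parameter is familiar from the monotone case; see, for example, [8].

Products, quotients, absolute values and inequalities of vectors are taken componentwise. Thus $xy$ is the vector with entries $x_iy_i$, while $x^Ty$ is the inner product. We write $e=(1,\dots,1)^T$, and $R^n_+$, $R^n_{++}$ for the nonnegative and positive orthants.

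Section 2 derives two consequences of the $P(\tau,\alpha,\beta)$ condition and lists the assumptions. Section 3 proves the theorem and ends with an example.

## 2. Preliminaries and Definitions

**Definition 2.1.** (see [1]) Let $\tau\ge0$, $\alpha>0$ and $0\le\beta<1$. We call $(M,N)$ a $P(\tau,\alpha,\beta)$ pair if all $u,v\in R^n$ with $Mu=Nv$ satisfy
$$u^Tv+\tau\sum_{i:\,u_iv_i>0}u_iv_i\ \ge\ -\alpha\|u\|^\beta. \tag{1}$$

The left side of (1) is homogeneous of degree two, so the right side can be scaled away.

**Lemma 2.2.** *Let $(M,N)$ be a $P(\tau,\alpha,\beta)$ pair with $N$ invertible, and let $\theta Mu=Nv$ for a scalar $\theta\ge0$. If $d\in R^n_+$ and $uv\le d$, then*
$$u^Tv\ge-\tau e^Td.$$
*In particular, $uv\le0$ implies $uv=0$.*

*Proof.* If $\theta=0$, then $v=0$ and the inequality holds. If $\theta>0$, apply (1) to $(\lambda\theta u,\lambda v)$ with $\lambda>0$ to get
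$$\lambda^2\theta\,(u^Tv+\tau e^Td)\ge-\alpha\lambda^\beta\|\theta u\|^\beta.$$
Divide by $\lambda^2\theta$ and let $\lambda\to\infty$. The last assertion is the case $d=0$. □

**Lemma 2.3.** (see [6]) *Let $(M,N)$ be as in Lemma 2.2, and let $Ma=Nb$ and $Mu=Nv$. If $ab=0$ and $av+bu\le0$, then $av+bu=0$.*

*Proof.* We follow [6]. Put $c=av+bu$. For $\lambda>0$,
$$(u+\lambda a)(v+\lambda b)=uv+\lambda c\le|uv|.$$
Lemma 2.2 gives $u^Tv+\lambda e^Tc\ge-\tau e^T|uv|$ for all $\lambda>0$. Hence $e^Tc\ge0$, and $c\le0$ forces $c=0$. □

Our assumptions are those of [1].

**H1** Some $\bar x,\bar y\in R^n_{++}$ satisfy $M\bar x-N\bar y+q=0$.

**H2** The matrix $N$ is invertible.

**Remark 2.4.** The scaling argument with $\theta=1$ does not use H2. It shows that (1) holds with right side $0$, so the $P(\tau,\alpha,\beta)$ pairs are exactly the $P_*(\tau/4)$ pairs.

This also explains why [1] may impose H2 as a normalization. If $(M+N)u=0$, then taking $v=-u$ gives $u=0$, so $\det(M+N)\ne0$. By multilinearity, some matrix whose $i$th column is taken from $M$ or from $N$, for each $i$, is invertible. Exchanging $x_i$ with $y_i$ replaces the columns $(M_i,N_i)$ by $(-N_i,-M_i)$ and preserves both H1 and the $P_*(\tau/4)$ property. Suitable exchanges, made before the homotopy is formed, therefore achieve H2.

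## 3. Main Results

In this section $(M,N)$ is a $P(\tau,\alpha,\beta)$ pair and H2 holds. Fix any $\omega^{(0)}=(x^{(0)},y^{(0)})\in R^n_{++}\times R^n_{++}$, and put $r=x^{(0)}y^{(0)}>0$. With $\omega=(x,y)$, the homotopy equation of [1] is
$$H(\omega,\mu)=\begin{pmatrix}(1-\mu)(Mx+q)-Ny+\mu Ny^{(0)}\\ xy-\mu r\end{pmatrix}=0. \tag{2}$$
Let
$$\Gamma=\{(\omega,\mu)\in R^n_+\times R^n_+\times(0,1]\ :\ H(\omega,\mu)=0\}.$$
Then $(\omega^{(0)},1)\in\Gamma$. Every point of $\Gamma$ has $x>0$ and $y>0$, because $xy=\mu r>0$.

**Lemma 3.1.** *The matrix $J(\omega,\mu)=\partial H/\partial\omega$ is invertible whenever $\omega>0$ and $\mu\in(0,1]$. For each $\mu\in(0,1]$ there is at most one $\omega$ with $(\omega,\mu)\in\Gamma$.*

*Proof.* A vector $(u,v)$ in the kernel of $J$ satisfies $(1-\mu)Mu=Nv$ and $yu+xv=0$. Thus $uv=-(y/x)u^2\le0$. Lemma 2.2 gives $uv=0$, so $u=0$ and $v=0$.

If $(\omega,\mu)$ and $(\omega',\mu)$ lie in $\Gamma$, then, since $H$ is quadratic in $\omega$,
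$$0=H(\omega,\mu)-H(\omega',\mu)=J\Big(\frac{\omega+\omega'}2,\mu\Big)(\omega-\omega').$$
Hence $\omega=\omega'$. □

**Lemma 3.2.** *If H1 holds, then $\Gamma$ is bounded.*

*Proof.* Let $(x,y,\mu)\in\Gamma$, and put
$$z=(1-\mu)\bar y+\mu y^{(0)},\qquad d=\mu r+\bar xz\ge0.$$
By (2) and H1,
$$(1-\mu)M(x-\bar x)=N(y-z),\qquad (x-\bar x)(y-z)=d-zx-\bar xy\le d.$$
Lemma 2.2 therefore gives
$$z^Tx+\bar x^Ty\le(1+\tau)(\mu e^Tr+\bar x^Tz). \tag{3}$$
Let $\delta>0$ be the least entry of $\bar x$, $\bar y$ and $y^{(0)}$. The left side of (3) is at least $\delta e^T(x+y)$, and the right side is at most the constant $(1+\tau)\big(e^Tr+\bar x^T(\bar y+y^{(0)})\big)$. □

We call $\omega^*$ an *end point* if $(\omega^*,0)$ lies in the closure of $\Gamma$. An end point satisfies $\omega^*\ge0$ and $H(\omega^*,0)=0$, so it solves the HLCP.

**Lemma 3.3.** *There is at most one end point.*

*Proof.* Let $(x^*,y^*)$ and $(\hat x,\hat y)$ be end points, and put $a=x^*-\hat x$, $b=y^*-\hat y$. Both points solve the HLCP, so
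$$Ma=Nb,\qquad ab=-x^*\hat y-\hat xy^*\le0.$$
Lemma 2.2 gives $ab=0$. Hence $x^*\hat y=\hat xy^*=0$, and so
$$ay^*=a\hat y=bx^*=b\hat x=0. \tag{4}$$

For $(x,y,\mu)\in\Gamma$ with $\mu<1$, put $s=y/(1-\mu)$ and $t=\mu/(1-\mu)$. Then $x,s,t$ are positive, and (2) becomes
$$Mx-Ns+q=-tNy^{(0)},\qquad xs=tr. \tag{5}$$
Each end point is a limit of such pairs $(x,s)$. We can therefore fix two positive solutions $(x,s,t)$ and $(x',s',t')$ of (5), with $(x,s)$ so close to $(x^*,y^*)$ and $(x',s')$ so close to $(\hat x,\hat y)$ that
$$a_i(x_i-x_i')>0\ \text{ if }a_i\ne0,\qquad b_i(s_i-s_i')>0\ \text{ if }b_i\ne0. \tag{6}$$
Define
$$u=\frac{x-x^*}{t}-\frac{x'-\hat x}{t'},\qquad v=\frac{s-y^*}{t}-\frac{s'-\hat y}{t'}.$$
The first equation of (5) gives $Mu-Nv=-Ny^{(0)}+Ny^{(0)}=0$. The second gives $s/t=r/x$ and $x/t=r/s$, and likewise for the primed point. Together with (4), this yields
$$av+bu=a\Big(\frac st-\frac{s'}{t'}\Big)+b\Big(\frac xt-\frac{x'}{t'}\Big)=-r\left(\frac{a(x-x')}{xx'}+\frac{b(s-s')}{ss'}\right).$$
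By (6), this vector is nonpositive, and its $i$th entry is negative unless $a_i=b_i=0$. By Lemma 2.3 the vector is zero. Hence $a=b=0$. □

The following theorem contains [1, Theorem 3.5].

**Theorem 3.4.** *Let $(M,N)$ be a $P(\tau,\alpha,\beta)$ pair, and let H1 and H2 hold. For every $\omega^{(0)}\in R^n_{++}\times R^n_{++}$, the zero set $\Gamma$ is a bounded smooth curve*
$$\Gamma=\{(\omega(\mu),\mu):0<\mu\le1\},\qquad \omega(\mu)>0,\qquad \omega(1)=\omega^{(0)}.$$
*The limit $(x^*,y^*)=\lim_{\mu\to0}\omega(\mu)$ exists and solves the HLCP.*

*Proof.* Let $S$ be the set of $\mu\in(0,1]$ for which $(\omega,\mu)\in\Gamma$ for some $\omega$. It contains $1$. By Lemma 3.1 and the implicit function theorem, each point of $\Gamma$ lies on a smooth local branch of positive zeros of $H$, parameterized by $\mu$. So $S$ is open in $(0,1]$.

If $(\omega^{(k)},\mu_k)\in\Gamma$ and $\mu_k\to\mu\in(0,1]$, then by Lemma 3.2 a subsequence converges, and its limit lies in $\Gamma$. So $S$ is also closed in $(0,1]$, and $S=(0,1]$.

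By the uniqueness in Lemma 3.1, $\Gamma$ is the graph of a function $\omega(\mu)$ with $\omega(1)=\omega^{(0)}$. This function agrees with the local branches, so it is smooth. It is bounded by Lemma 3.2, and it has at most one accumulation point as $\mu\to0$ by Lemma 3.3. It therefore converges. The limit is an end point, so it solves the HLCP. □

The same proof applies when solvability is assumed in place of strict feasibility, as in [5].

**Corollary 3.5.** *Let $(M,N)$ be a $P(\tau,\alpha,\beta)$ pair, let H2 hold, and suppose that the HLCP has a solution. Then the conclusions of Theorem 3.4 hold.*

*Proof.* H1 was used only to bound $\Gamma$. The derivation of (3) remains valid when $(\bar x,\bar y)$ is a solution. In that case $\bar x^Tz=\mu\bar x^Ty^{(0)}$ and $z\ge\mu y^{(0)}$, so dividing (3) by $\mu$ gives
$$x^Ty^{(0)}\le(1+\tau)\big(e^Tr+\bar x^Ty^{(0)}\big).$$
Thus $x$ is bounded on $\Gamma$. By (2) and H2, so is $y$. □

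The following example shows that the assumptions of Theorem 3.4 allow a continuum of solutions, none of them strictly complementary.

**Example 3.1** Let $N$ be the $3\times3$ identity matrix, and let
$$M=\begin{pmatrix}0&1&0\\-1&0&0\\0&0&1\end{pmatrix},\qquad q=\begin{pmatrix}0\\1\\0\end{pmatrix}.$$
Since $u^TMu=u_3^2$, condition (1) holds with $\tau=0$. H1 holds with $\bar x=(\tfrac12,1,1)^T$ and $\bar y=(1,\tfrac12,1)^T$. The solutions are
$$x=(\xi,0,0)^T,\qquad y=(0,1-\xi,0)^T,\qquad 0\le\xi\le1,$$
and all of them have $x_3=y_3=0$. For $x^{(0)}=y^{(0)}=e$, equation (5) gives $x_1(x_2+t)=t$ and $x_2(1-x_1+t)=t$. Eliminating $x_2$, we find
$$x_1^2-(3+t)x_1+1+t=0.$$
The path therefore converges to the solution with $\xi=(3-\sqrt5)/2$.
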